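\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}

\newtheorem{Def}{Definition}[section]
\newtheorem{thm}[Def]{Theorem}
\newtheorem{prop}[Def]{Proposition}
\newtheorem{lem}[Def]{Lemma}
\newtheorem{prob}[Def]{Problem}
\newtheorem{cor}[Def]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[Def]{Example}
\newtheorem*{rem}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\Hl}{\underline{H}}
\newcommand{\Hu}{\overline{H}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\title{On the symmetries of G\'acs' quantum algorithmic entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A computable reversible map changes algorithmic entropy by at most a constant. Classically the converse is false. We prove a converse for quantum states. If a unitary operator on the space of qubit strings raises G\'acs' lower entropy by at most a constant, for all states and under all classical conditions, then for each fixed accuracy some algorithm simulates it on all rational inputs. For the phase oracle of a set we obtain a zero-one law: on superpositions of $2^n$ strings, the largest change of the conditional lower entropy is bounded if the set is computable, and is $n+O(1)$ otherwise. G\'acs' upper entropy, in contrast, is conserved by the oracle of the halting problem. In G\'acs' finite dimensional setting we characterize the phase oracles which conserve it in terms of entangling capacity. Using Besicovitch sets, we show that the oracle of a generic half-plane is not among them.
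\end{abstract}

\section{Preliminaries}

Algorithmic entropy measures the information in a single object. One of its first properties is a conservation law: a computable reversible transformation changes it by no more than a constant. Levin made laws of this kind a foundation of the theory \cite{Levin}.

Several quantum versions of algorithmic entropy appeared around 2000 \cite{BDL,Gacs,Vitanyi}. G\'acs \cite{Gacs} replaced the universal semimeasure by a universal semi-density matrix $\mu$. He obtained a lower and an upper entropy,
\[
\Hl(\psi)=-\log\braket{\psi|\mu\psi},\qquad \Hu(\psi)=-\braket{\psi|(\log\mu)\psi},
\]
and asked which of the two is more appropriate. His spaces are finite dimensional, and the dimension enters as a classical condition. Infinite dimensional versions were proposed by Tadaki \cite{Tadaki}, Benatti, Oskouei and Deh Abad \cite{BOD}, and Takisaka \cite{Takisaka}.

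Takisaka also showed that a universal operator cannot be obtained by putting a lower-semicomputable semimeasure on the diagonal of a computable basis. A diagonal operator is invariant under every change of phases, computable or not. His result therefore raises the question of how much invariance $\mu$ really has.

\begin{prob}
Which unitary operators conserve quantum algorithmic entropy? Does conservation force them to be computable in some sense?
\end{prob}

The question has a physical side. Nielsen \cite{Nielsen} pointed out that the formalism of quantum mechanics allows unitary operators which solve the halting problem, and one may ask whether conservation of information rules them out. Classically it does not. One answer of an oracle is one bit, so it changes complexity by a constant (Example \ref{ex:classical}).

We work on the Hilbert space $\cH$ with orthonormal basis $\ket{x}$, $x\in\{0,1\}^*$, and we allow any string $y$ as a condition. A unitary $U$ \emph{conserves} an entropy $H$ if $H(U\psi\mid y)=H(\psi\mid y)+O(1)$, where the constant depends on neither $\psi$ nor $y$. A vector is \emph{rational} if it has finitely many nonzero entries, all complex-rational. Our main result is the following.

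\begin{thm}\label{thm:main}
Let $U$ be a unitary operator on $\cH$. Suppose that, for some constant $c$,
\[
\Hl(U\psi\mid y)\le\Hl(\psi\mid y)+c
\]
for all states $\psi$ and all strings $y$. Then for every $\eps>0$ there is an algorithm which, given any rational vector $v$ with $\|v\|\le1$, prints a rational vector within distance $\eps$ of $Uv$.
\end{thm}

In particular, a permutation of the computational basis conserves $\Hl$ if and only if it is computable. For general $U$ the algorithm need not depend computably on $\eps$. The conditions $y$ cannot be dropped, but they can be replaced by an idle second register. The simulation then works relative to the halting problem, and this is optimal (Theorem \ref{thm:uncond}).

For a set $A$ of strings, the \emph{oracle} $U_A$ multiplies $\ket{x}$ by $-1$ if $x\in A$, and fixes it otherwise. An oracle which fails to conserve $\Hl$ fails by as much as any change of phases can.

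\begin{thm}\label{thm:zeroone}
Let $\Gamma_A(n)$ be the supremum of $\Hl(U_A\psi\mid y)-\Hl(\psi\mid y)$ over all strings $y$ and all states $\psi$ with at most $2^n$ nonzero amplitudes. If $A$ is computable, then $\Gamma_A$ is bounded. Otherwise $\Gamma_A(n)=n+O(1)$, with a constant independent of $A$.
\end{thm}

The upper entropy has many more symmetries. We say that an oracle conserves $\Hu$ \emph{on finite sections} if it does so in G\'acs' original setting, where $\psi$ lies in the span of the first $N$ basis vectors and the condition is $N$. The \emph{capacity} of a set of sign strings of length $N$ is the largest amount of entanglement which the gate $\ket{x}\ket{s}\mapsto s(x)\ket{x}\ket{s}$ can add to a pure state (Definition \ref{def:cap}). We abbreviate ``computably enumerable'' to c.e.

\begin{thm}\label{thm:upper}
\begin{enumerate}
\item $U_A$ conserves $\Hu$ on finite sections if and only if the sign sequence of $A$ is a branch of a c.e.\ tree whose levels have uniformly bounded capacity.
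\item $U_A$ conserves $\Hu$, for all states and conditions, whenever $A$ is c.e.\ or is a half-line $\{q\in\mathbb{Q}:q<r\}$ with $r\in\mathbb{R}$. In particular, the oracle of the halting problem conserves $\Hu$.
\item For all $(a,b)\in\mathbb{R}^2$ outside a meagre set, the oracle of the half-plane $\{(q_1,q_2)\in\mathbb{Q}^2:q_2<aq_1+b\}$ does not conserve $\Hu$, even on finite sections.
\end{enumerate}
\end{thm}

Thus the choice between G\'acs' two entropies decides whether conservation of information excludes an oracle for the halting problem.

Conservation laws for $\mu$ under computable operations are known; see Epstein \cite{Epstein}. We know of no earlier result in the converse direction. The closest classical results characterize computable sequences by the complexity of their initial segments (Meyer \cite{Loveland}, Chaitin \cite{Chaitin}) or by the number of possible answers to a counting query (Kummer \cite{Kummer}). They concern many answers of an oracle at once, whereas $U_A$ is a single query.

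Our proofs borrow several ideas. Lemma \ref{lem:stair} adapts the combinatorial core of Kummer's proof. Testing a triangular pattern against the Hilbert matrix is a classical device \cite{KP}. Part 2 of Theorem \ref{thm:upper} uses Macaev's theorem on triangular truncation \cite{GK} and Hirschman's method of differentiating a norm inequality \cite{Hirschman}. Part 3 follows Fefferman's use of Besicovitch sets \cite{Fefferman}; a related theorem on Schur multipliers is proved in \cite{PST}.

Section 2 contains the classical material. In Section 3 we define the entropies and prove the theorems. We use standard facts on Kolmogorov complexity \cite{LV} and matrix analysis \cite{Bhatia}. Logarithms are binary, except for $\ln$.

\section{Classical notions of complexity and computability}

We identify strings with natural numbers, and other finite objects with their codes. The length of a string $s$ is $l(s)$, and its positions are numbered from $0$.

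\subsection{Conditional complexity}

Let $K(x\mid y)$ be the conditional prefix complexity and $\m(x\mid y)$ the universal conditional semimeasure. Thus $\m$ is lower-semicomputable, and $\sum_x\m(x\mid y)\le1$. Every lower-semicomputable $f(x,y)\ge0$ with $\sup_y\sum_xf(x,y)<\infty$ is at most a constant times $\m(x\mid y)$. The coding theorem gives $K=-\log\m+O(1)$.

\begin{ex}\label{ex:classical}
For any set $A$, let $\pi_A$ exchange $2x$ and $2x+1$ when $x\in A$, and fix both otherwise. The numbers $z$ and $\pi_A(z)$ determine each other given one bit, so $K(\pi_A(z)\mid y)=K(z\mid y)+O(1)$. Hence permutations of every Turing degree conserve $K$.
\end{ex}

\subsection{Computably enumerable trees}

Let $\Sigma$ be a finite set of rational numbers. A \emph{tree} is a subset of $\Sigma^*$ closed under prefixes. A \emph{branch} is an infinite sequence all of whose prefixes are in the tree. The next lemma says that a branch of a c.e.\ tree can be approximately computed unless the tree contains long staircases. It extends Kummer's argument \cite{Kummer} by an error $\eps$ and a disjointness requirement.

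\begin{lem}\label{lem:stair}
Let $t$ be a branch of a c.e.\ tree $T\subset\Sigma^*$, and let $\eps>0$. Let $Z_0,Z_1,\ldots$ be nonempty finite sets, where the code of $Z_i$ is computable from $i$. Then at least one of the following holds.
\begin{enumerate}
\item[(a)] There are a finite set $Z$ and an algorithm which finds $t(i)$ with error less than $\eps$ for every $i$ with $Z_i\cap Z=\emptyset$.
\item[(b)] For every $m$ there are positions $x_1<\cdots<x_m$ with pairwise disjoint sets $Z_{x_i}$, strings $s_1,\ldots,s_m\in T$ of length greater than $x_m$, and $\alpha,\beta\in\Sigma$ with $|\alpha-\beta|\ge\eps/2$, such that
\[
s_j(x_i)=\begin{cases}\alpha&(i\ge j)\\ \beta&(i<j).\end{cases}
\]
\end{enumerate}
\end{lem}

\begin{proof}
Call $i$ \emph{fresh} for $s$ if $Z_i$ is disjoint from $Z(s)=\bigcup_{j<l(s)}Z_j$. This forces $i\ge l(s)$. Put $T^{(0)}=T$. Let $s\in T^{(k+1)}$ if $s$ has extensions $s',s''\in T^{(k)}$ with $|s'(i)-s''(i)|\ge\eps$ for some $i<\min(l(s'),l(s''))$ which is fresh for $s$. The sets $T^{(k)}$ form a decreasing sequence of c.e.\ trees.

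Suppose that some $T^{(k)}$ is empty. Take the largest $k$ for which $t$ is a branch of $T^{(k)}$, and a prefix $s_*$ of $t$ outside $T^{(k+1)}$. Given $i$ fresh for $s_*$, search for an extension $s\in T^{(k)}$ of $s_*$ with $l(s)>i$. The search ends, since long prefixes of $t$ qualify. We have $|s(i)-t(i)|<\eps$, since otherwise $s_*\in T^{(k+1)}$. So (a) holds with $Z=Z(s_*)$.

Now suppose that no $T^{(k)}$ is empty. Unfolding the definition gives a \emph{scheme} of any depth $k$. This is a complete binary tree, with a position at each inner node and a string of $T$ at each leaf, which has two properties.
\begin{itemize}
\item Along a path from the root to a leaf, the positions increase, have disjoint sets $Z_i$, and are smaller than the length of the string at the leaf.
\item At an inner node with position $i$, all leaves on the left have one value at $i$ and all leaves on the right have another. These values differ by at least $\eps$.
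\end{itemize}
A \emph{subscheme} is either a leaf, or an inner node together with subschemes of equal depth taken from its left and right sides. It is again a scheme.

Colour the inner nodes of a scheme of depth $k$ by elements of $\Sigma$. Let $d_\alpha$ be the greatest depth of a subscheme whose inner nodes all have colour $\alpha$. Then $\sum_\alpha d_\alpha\ge k$, by induction on $k$. Indeed, if the root has colour $\alpha$, compare the whole scheme with the side having the smaller $d_\alpha$. The whole scheme has a strictly larger $d_\alpha$, and no smaller $d_\beta$. Hence there is a subscheme of one colour with depth at least $k/|\Sigma|$.

Take a longest string $s$ at a leaf. It is defined at every position $i$ of the scheme, so we may colour each inner node by $s(i)$. Pass to a subscheme of one colour $\alpha$ as above, and let $x$ be the position at its root. On one of its two sides, the leaves have at $x$ a value $\beta$ with $|\alpha-\beta|\ge\eps/2$. Record $(s,x,\alpha,\beta)$, and repeat the procedure with the scheme on that side.

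If $k$ is large, this produces $m|\Sigma|^2$ records. Keep $m$ of them with the same pair $(\alpha,\beta)$. Each recorded string is defined and equal to $\alpha$ at its own recorded position and at all later ones. It equals $\beta$ at all earlier ones. The positions lie on one path, so (b) holds.
\end{proof}

\section{Quantization of the conservation law}

\subsection{Definition and some properties}

Let $\cH_N$ be the span of $\ket{0},\ldots,\ket{N-1}$, and let $\Pi_N$ be the projection onto it. A \emph{state} is a unit vector. We write $[v]=\ket{v}\bra{v}$. A matrix is \emph{rational} if it has finitely many nonzero entries, all in $\mathbb{Q}+i\mathbb{Q}$. We choose the code of a rational vector or matrix to be larger than every index at which it is nonzero.

\begin{Def}
For a string $y$, put
\[
\mu_y=\sum_v\m(v\mid y)\frac{[v]}{\|v\|^2},
\]
where $v$ ranges over the nonzero rational vectors. For a state $\psi$, put
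\[
\Hl(\psi\mid y)=-\log\braket{\psi|\mu_y\psi},\qquad
\Hu(\psi\mid y)=-\braket{\psi|(\log\mu_y)\psi}\in[0,\infty].
\]
The empty condition $\lambda$ is omitted from the notation.
\end{Def}

This is G\'acs' formula \cite[Theorem 2]{Gacs}, read on $\cH$. Each $\mu_y$ is positive and injective, with trace at most $1$. We do not assume the conjecture of \cite{Takisaka} on the existence of a universal operator. The following form of universality is enough. Call a family $\nu_y$ \emph{enumerable} if $\nu_y$ is the sum of a finite or infinite list of positive rational matrices, which one algorithm produces from $y$. The family $\mu_y$ is enumerable, and we write $\mu_{y,t}$ for its partial sums.

\begin{lem}\label{lem:dom}
If $\nu_y$ is enumerable and $\sup_y\Tr\nu_y<\infty$, then $\nu_y\le c\mu_y$ for some $c$ and all $y$.
\end{lem}

\begin{proof}
Gaussian elimination writes a positive rational matrix as a finite sum of terms $q[v]/\|v\|^2$, with $q\ge0$ and $v$ rational. The total weight which $\nu_y$ gives to $v$ is lower-semicomputable in $(v,y)$, and its sum over $v$ is $\Tr\nu_y$. So this weight is $O(\m(v\mid y))$.
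\end{proof}

In particular, let $D_y$ be the diagonal part of $\mu_y$. There is a constant $c_0$ such that
\begin{equation}\label{eq:basic}
D_y\le c_0\mu_y,\qquad [v]\le c_0\|v\|^2\mu_v,\qquad \rho\le c_0(\Tr\rho)\mu_\rho
\end{equation}
for all strings $y$, rational vectors $v$ and positive rational matrices $\rho$. We also use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{eq:cs}
\Big(\sum_kX_k\Big)\rho\Big(\sum_kX_k\Big)^*\le\Big(\sum_ka_k^{-1}\Big)\sum_ka_kX_k\rho X_k^*
\qquad(\rho\ge0,\ a_k>0).
\end{equation}

For a bounded operator $\nu\ge0$ and a vector $\psi$, put $L_\nu(\psi)=-\braket{\psi|(\log\nu)\psi}$, where $-\log0=\infty$. Let $S$ be the von Neumann entropy. The following facts are standard.
\begin{enumerate}
\item[(L1)] If $\nu\le\nu'$, then $L_{\nu'}\le L_\nu$.
\item[(L2)] If $\nu_t\to\nu$ monotonically in norm and some $L_{\nu_t}(\psi)$ is finite, then $L_{\nu_t}(\psi)\to L_\nu(\psi)$.
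\item[(L3)] $L_\nu(\psi)$ is lower semicontinuous in $\psi$.
\item[(L4)] If $\Tr\nu\le1$, then $\sum_jp_jL_\nu(\psi_j)\ge S(\sum_jp_j[\psi_j])$ for every finite ensemble of states.
\end{enumerate}
The first two follow from $-\ln\nu=\int_0^\infty((\nu+u)^{-1}-(1+u)^{-1})\,du$. The third follows from the spectral theorem, and the fourth is positivity of relative entropy.

For large $t$ the range of $\mu_{y,t}$ contains $\cH_N$. So on $\cH_N$, the function $\Hu(\cdot\mid y)$ is the decreasing limit of a computable sequence of hermitian forms, uniformly in $N$ and $y$.

The compression $\mu^{(N)}=\Pi_N\mu_N\Pi_N$, regarded as a matrix on $\cH_N$, is G\'acs' universal matrix up to a constant factor. By \eqref{eq:cs} and Lemma \ref{lem:dom}, $\mu_N$ agrees up to constant factors with $\Pi_N\mu_N\Pi_N+\Pi_N^\perp\mu_N\Pi_N^\perp$. Hence (L1) gives
\begin{equation}\label{eq:gacs}
\Hu(\psi\mid N)=L_{\mu^{(N)}}(\psi)+O(1)\qquad\text{for states }\psi\in\cH_N.
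\end{equation}

\begin{Def}
Let $H$ be $\Hl$ or $\Hu$. A unitary $U$ \emph{conserves} $H$ if there is $c$ such that
\[
H(\psi\mid y)-c\le H(U\psi\mid y)\le H(\psi\mid y)+c
\]
for all states $\psi$ and strings $y$. An oracle conserves $H$ \emph{on finite sections} if there is $c$ such that this holds whenever $y=N$ and $\psi\in\cH_N$.

We call $U$ \emph{simulable} if it satisfies the conclusion of Theorem \ref{thm:main}. It is \emph{computable} if one algorithm works for all rational $\eps>0$, given $\eps$ as an additional input.
\end{Def}

We first record the familiar direction of the conservation law.

\begin{prop}\label{prop:easy}
A computable unitary conserves both $\Hl$ and $\Hu$.
\end{prop}

\begin{proof}
From a rational $v$ we can compute rational vectors $d_k$ with $Uv=\sum_{k\ge0}d_k$ and $\|d_k\|\le2^{2-k}\|v\|$. By Cauchy--Schwarz, $[Uv]\le2\sum_k2^k[d_k]$, and the right side has trace at most $64\|v\|^2$. Lemma \ref{lem:dom} gives $U\mu_yU^*\le c\mu_y$. The same holds for $U^*$, which can be computed by searching for approximate preimages. The two inequalities give the claim for $\Hl$, and by (L1) for $\Hu$.
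\end{proof}

\begin{ex}
Let $U$ multiply $\ket{0}$ by $e^{i\theta}$ and fix the other basis vectors. By \eqref{eq:cs} and Lemma \ref{lem:dom}, $U$ conserves both entropies for every real $\theta$. So ``simulable'' cannot be replaced by ``computable'' in Theorem \ref{thm:main}.
\end{ex}

\subsection{Problem: the converse of the conservation law}

If $U$ does not raise $\Hl$, then $Uv$ lies in an ellipsoid which can be enumerated from $v$, and whose squared axes have a bounded sum. We show that one such ellipsoid cannot contain a long staircase.

\begin{prop}\label{prop:core}
For each nonzero rational vector $v$, let $\nu_v\ge0$ have trace at most $1$. Suppose that $\braket{u|\nu_vu}$ is lower-semicomputable as a function of the rational vectors $u,v$. Let $U$ be a unitary such that, for some rational $C$,
\begin{equation}\label{eq:test}
|\braket{u|Uv}|^2<C\|v\|^2\braket{u|\nu_vu}
\end{equation}
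for all nonzero rational $u,v$. Then $U$ is simulable. The statement also holds relative to any classical oracle.
\end{prop}

\begin{proof}
Fix a rational $\eps>0$. Put $\delta=\eps/8$ and $\Sigma=\delta\mathbb{Z}\cap[-1,1]$. List all pairs $(v_i,w_i)$ of nonzero rational vectors of norm at most $1$, and let $Z_i$ be the support of $w_i$. Choose $t(i)\in\Sigma$ with $|t(i)-\re\braket{w_i|Uv_i}|<\delta$.

Put a string $s\in\Sigma^N$ into $T$ if there is a rational matrix $M$ with the following properties:
\begin{itemize}
\item $|s(i)-\re\braket{w_i|Mv_i}|<\delta$ for all $i<N$;
\item \eqref{eq:test} holds with $M$ in place of $U$ for all nonzero vectors $v=\sum_{i<N}a_iv_i$ and $u=\sum_{i<N}b_iw_i$, where $a_i\in\{0,\pm1\}$ and $b_i\in\{0,\pm1,\pm\frac12,\ldots,\pm\frac1N\}$.
\end{itemize}
Then $T$ is a c.e.\ tree. For a prefix $s$ of $t$, these are finitely many strict inequalities on finitely many entries of $M$. They are satisfied by $U$, and hence by a rational matrix. So $t$ is a branch of $T$.

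We show that case (b) of Lemma \ref{lem:stair} is impossible. Take a staircase of size $m$, and let $M_j$ witness that $s_j\in T$. Put
\[
r_{ij}=\re\braket{w_{x_i}|M_jv_{x_i}},\qquad h_{ij}=\frac1{i-j}\quad(i\ne j),\qquad h_{ii}=0.
\]
For $i>j$, the difference $r_{ij}-r_{ji}$ is within $2\delta$ of $\alpha-\beta$. So these differences all have the same sign and have absolute value at least $\eps/4$. Therefore
\begin{equation}\label{eq:lower}
\Big|\sum_{i,j}h_{ij}r_{ij}\Big|=\Big|\sum_{i>j}\frac{r_{ij}-r_{ji}}{i-j}\Big|\ge\frac\eps4\,m(\ln m-1).
\end{equation}

For independent uniform signs $\xi_1,\ldots,\xi_m$, put
\[
v=\sum_i\xi_iv_{x_i},\qquad u_j=\sum_ih_{ij}\xi_iw_{x_i}.
\]
Then $\mathbb{E}\|v\|^2\le m$ and $\mathbb{E}\re\braket{u_j|M_jv}=\sum_ih_{ij}r_{ij}$. The vectors $w_{x_i}$ have disjoint supports and norm at most $1$. Hilbert's inequality says that the matrix $(h_{ij})$ has norm at most $\pi$. Hence $\sum_j[u_j]\le\pi^2I$. Since $l(s_j)>x_m\ge m-1$, the pair $(u_j,v)$ is among those tested for $M_j$ whenever both vectors are nonzero. Thus, if $v\ne0$,
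\[
\sum_j|\braket{u_j|M_jv}|^2\le C\|v\|^2\sum_j\braket{u_j|\nu_vu_j}\le C\pi^2\|v\|^2.
\]
If $v=0$, the left side vanishes. By Cauchy--Schwarz, the left side of \eqref{eq:lower} is at most $\pi\sqrt{C}\,m$. This is a contradiction for large $m$.

So case (a) holds. Let $P_Z$ project onto the span of the basis vectors in $Z$. We can compute $\re\braket{w|Uv}$ with error at most $2\eps$ for all rational $v,w$ in the unit ball with $P_Zw=0$. The operator $P_ZU$ has finite rank, so it is within $\eps$ in norm of a rational matrix. Build this matrix into the algorithm. Splitting $w$ into $P_Zw$ and $P_Z^\perp w$, we now compute $\re\braket{w|Uv}$ with error at most $3\eps$ for all rational $v,w$ in the unit ball.

Since $\|Uv-w\|^2=\|v\|^2+\|w\|^2-2\re\braket{w|Uv}$, we can estimate this squared distance with error at most $6\eps$. Given $v$, search for $w$ whose estimate is below $7\eps$. The search ends, and its result satisfies $\|Uv-w\|^2<13\eps$. As $\eps$ was arbitrary, $U$ is simulable. Every step, including Lemma \ref{lem:stair}, relativizes.
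\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $u,v$ be nonzero rational vectors. Apply the hypothesis to $\psi=U^*u/\|u\|$ and $y=v$. Together with \eqref{eq:basic}, it gives
\begin{equation}\label{eq:derive}
|\braket{u|Uv}|^2\le c_0\|v\|^2\braket{U^*u|\mu_vU^*u}\le c_02^c\|v\|^2\braket{u|\mu_vu}.
\end{equation}
The right side is positive. So Proposition \ref{prop:core} applies with $\nu_v=\mu_v$ and any rational $C>c_02^c$.
\end{proof}

\begin{rem}
The proof works for any family of semi-density operators which dominates $\mu_y$ up to a constant and is lower-semicomputable, uniformly in $y$, in the wider sense of \cite{Takisaka}.
\end{rem}

The first part of the next corollary contrasts with Example \ref{ex:classical}. The second complements the non-diagonality theorem of \cite{Takisaka}: it restricts the ways in which $\mu_y$ can be block diagonal.

\begin{cor}
\begin{enumerate}
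\item A unitary which permutes the computational basis up to signs conserves $\Hl$ if and only if it is computable.
\item If an orthogonal projection $P$ satisfies $P\mu_yP+P^\perp\mu_yP^\perp\le c\mu_y$ for all $y$, then $I-2P$ is simulable.
\end{enumerate}
\end{cor}

\begin{proof}
For the first part, a simulation with error $1/2$ identifies the image of each basis vector. The converse is Proposition \ref{prop:easy}. For the second, $U=P^\perp-P$ satisfies $U\mu_yU\le2c\mu_y$ by \eqref{eq:cs}. Since $U^2=I$, also $\mu_y\le2cU\mu_yU$, which is the hypothesis of Theorem \ref{thm:main}.
\end{proof}

\subsection{A zero-one law for oracles}

The \emph{sign sequence} of $A$ has the value $-1$ on $A$ and $1$ elsewhere. For a finite sign string $s$, let $U_s$ act on $\cH_{l(s)}$ by $U_s\ket{x}=s(x)\ket{x}$.

\begin{proof}[Proof of Theorem \ref{thm:zeroone}]
The computable case is Proposition \ref{prop:easy}. Put $k=2^n$. If $\psi$ has at most $k$ nonzero amplitudes, then Cauchy--Schwarz and \eqref{eq:basic} give
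\[
\braket{\psi|\mu_y\psi}\le k\braket{\psi|D_y\psi}=k\braket{U_A\psi|D_yU_A\psi}\le c_0k\braket{U_A\psi|\mu_yU_A\psi}.
\]
So $\Gamma_A(n)\le n+\log c_0$ for every $A$. Also $\Gamma_A(0)=0$.

Let $A$ be noncomputable, let $n\ge1$, and put $\gamma=\Gamma_A(n)$. Choose a rational $C$ with $c_02^\gamma<C<2c_02^\gamma$. Let $X$ be a finite set and $v=\sum_{x\in X}\ket{x}$. Let $u$ be supported in $X$, with exactly $k$ nonzero entries, each equal to $\pm1$. As in \eqref{eq:derive},
\begin{equation}\label{eq:test2}
|\braket{u|U_Av}|^2<C|X|\braket{u|\mu_vu}.
\end{equation}
Let $T$ consist of the sign strings $s$ such that \eqref{eq:test2} holds for $U_s$, for all $X\subset\{0,\ldots,l(s)-1\}$ and all such $u$. This is a c.e.\ tree, and the sign sequence of $A$ is a branch. Apply Lemma \ref{lem:stair} with $Z_i=\{i\}$ and $\eps=1$. Case (a) would make $A$ computable. Hence there are staircases of every size $m$, with $\beta=-\alpha$.

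Take $X=\{x_1,\ldots,x_m\}$ and put $G_{ij}=m\re\braket{x_i|\mu_vx_j}$. Since $\sum_iG_{ii}\le m$, at least $m/2$ indices have $G_{ii}\le2$. Among these, $|G_{ij}|\le2$. For large $m$, Ramsey's theorem gives $k$ of these indices and a number $r\in[-2,2]$ such that $|G_{ij}-r|\le1/k$ for any two distinct chosen indices.

Let $e_i=1$ on the smaller half of the chosen indices and $e_i=-1$ on the larger half. Put $u=\sum_ie_i\ket{x_i}$. Since $\sum_{i\ne j}e_ie_j=-k$, we have
\[
m\braket{u|\mu_vu}=\sum_{i,j}e_ie_jG_{ij}\le2k-rk+k\le5k.
\]
If $j$ is the first index of the larger half, then $|\braket{u|U_{s_j}v}|=k$. So \eqref{eq:test2} gives $k^2<5Ck$, and $\gamma>n-\log(10c_0)$.
\end{proof}

\subsection{The unconditional entropy}

We now see what remains of Theorem \ref{thm:main} for the single operator $\mu$. We identify $\cH\otimes\cH$ with $\cH$ by a computable pairing of basis vectors.

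\begin{thm}\label{thm:uncond}
\begin{enumerate}
\item Uncountably many sets $A$ satisfy $\Hl(U_A\psi)=\Hl(\psi)+O(1)$ for all states $\psi$.
\item If a unitary $U$ satisfies $\Hl((U\otimes I)\psi)\le\Hl(\psi)+O(1)$ for all states $\psi$, then $U$ is simulable relative to the halting problem.
\item There is a Turing complete c.e.\ set $A$ such that $\Hl((U_A\otimes I)\psi)=\Hl(\psi)+O(1)$ for all states $\psi$.
\end{enumerate}
\end{thm}

\begin{proof}
If $P$ is a projection and $V=I-2P$, then $V\mu V\le2\mu+8P\mu P$ and $V^2=I$. So for parts 1 and 3 it suffices to prove $P\mu P\le c\mu$ for the corresponding projection.

\emph{Part 1.} Write $\mu(x,x')=\braket{x|\mu x'}$. If $x'$ is beyond all nonzero entries of $\mu_{\lambda,t}$, then $|\mu(x,x')|^2\le\|\mu-\mu_{\lambda,t}\|\,\mu(x',x')$. We can therefore choose $b_1<b_2<\cdots$ with
\[
|\mu(b_i,b_j)|\le2^{-j}\sqrt{\mu(b_i,b_i)\mu(b_j,b_j)}\qquad(i<j).
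\]
After the diagonal is normalized to $1$, this matrix has absolute row sums at most $2$. Let $A$ be any subset of $\{b_1,b_2,\ldots\}$, and let $P$ project onto its span. Then $P\mu P\le2D_\lambda\le2c_0\mu$.

\emph{Part 2.} Let $e_v$ be the basis vector indexed by the code of $v$. Define $\sigma_v\ge0$ by $\braket{u|\sigma_vu}=\braket{u\otimes e_v|\mu(u\otimes e_v)}$. The function $\Tr\sigma_v$ is a lower-semicomputable semimeasure, so it is at most $c_1\m(v)$ for some integer $c_1$. Put $\nu_v=\sigma_v/(c_1\m(v))$. Its entries are computable from the halting problem. We have $\m(v)=O(\m(v\otimes e_v))$, so the hypothesis gives
\[
\m(v)\frac{|\braket{u|Uv}|^2}{\|v\|^2}\le O(1)\braket{U^*u\otimes e_v|\mu(U^*u\otimes e_v)}\le O(1)\braket{u|\sigma_vu}.
\]
Since $\sigma_v$ is injective, \eqref{eq:test} holds for large $C$. Apply Proposition \ref{prop:core} relative to the halting problem.

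\emph{Part 3.} Split $\mathbb{N}$ into consecutive blocks $B_e$ of size $4^e$, $e\ge0$. Enumerate the halting set, one element per stage. When $e$ appears, at stage $t_e$, choose $x_e\in B_e$ such that $Q_e=\ket{x_e}\bra{x_e}\otimes I$ satisfies $\Tr(Q_e\mu_{\lambda,t_e})\le4^{-e}$. Put $x_e$ into $A$. Then $e$ is in the halting set exactly when $A$ meets $B_e$, so $A$ is Turing complete. (This is a construction of the cost function type \cite{Nies}.)

Let $\rho_t$ be the $t$-th term in the enumeration of $\mu$. Put $P=\sum_eQ_e$ and $P_t=\sum_{t_e<t}Q_e$, where $e$ ranges over the halting set. Apply \eqref{eq:cs} to each $P\rho_tP$, with weight $1$ for $P_t$ and weight $2^e$ for each remaining $Q_e$. Summing over $t$ gives
\[
P\mu P\le3\sum_tP_t\rho_tP_t+3\sum_e2^eQ_e\mu_{\lambda,t_e}Q_e.
\]
The right side is enumerable and has trace at most $9$. Lemma \ref{lem:dom} completes the proof.
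\end{proof}

\subsection{The halting oracle conserves $\Hu$}

\begin{Def}\label{def:cap}
The \emph{capacity} of a set $T$ of finite sign strings is
\[
E(T)=\sup\Big\{S\Big(\sum_jp_j[U_{s_j}\psi_j]\Big)-S\Big(\sum_jp_j[\psi_j]\Big)\Big\}.
\]
The supremum is over finite lists of probabilities $p_j$ with sum $1$, strings $s_j\in T$ and states $\psi_j\in\cH_{l(s_j)}$.
\end{Def}

The difference of entropies is the entanglement which the gate $\ket{x}\ket{s}\mapsto s(x)\ket{x}\ket{s}$ adds to $\sum_j\sqrt{p_j}\,\psi_j\otimes\ket{s_j,j}$. So $E$ is an entangling capacity in the sense of \cite{BHLS}, with an ancilla on one side. The next lemma turns a bound on it into a bound for every individual state. The proof serves a list of requests, in the manner of the Kraft--Chaitin theorem.

\begin{lem}\label{lem:flow}
Let the sets $T_y$ of sign strings be c.e.\ uniformly in $y$, with $\sup_yE(T_y)<\infty$. Then there is $c$ such that $\Hu(U_s\psi\mid y)\le\Hu(\psi\mid y)+c$ for all $y$, all $s\in T_y$ and all states $\psi\in\cH_{l(s)}$.
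\end{lem}

\begin{proof}
A \emph{request} is a triple $(s,\psi,k)$. Here $s\in T_y$, the state $\psi\in\cH_{l(s)}$ is a normalized rational vector, and $k>\Hu(\psi\mid y)$ is rational. The requests can be enumerated from $y$. Start with $\nu=0$, and treat them in turn as follows.
\begin{enumerate}
\item Put $\varphi=U_s\psi$ and $g(a)=L_{\nu+a[\varphi]}(\varphi)$ for $a\ge0$.
\item Search for a rational $a\ge0$ such that $g(a)<k+1$, and such that $a=0$ or $g(a)>k$.
\item Replace $\nu$ by $\nu+a[\varphi]$.
\end{enumerate}
The matrices are rational. So we can decide whether $g(a)$ is finite, and compute it when it is. By (L1) and (L2), $g$ is nonincreasing and continuous as a map from $[0,\infty)$ to $(-\infty,\infty]$, and $g(a)\le-\log a$. Thus either $a=0$ qualifies or an interval of positive numbers does, and the search ends.

To bound the trace of $\nu$, consider
\[
F(\nu)=-\Tr(\nu\log\nu)+(\log e)\Tr\nu.
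\]
The function $a\mapsto F(\nu+a[\varphi])$ is continuous, with derivative $g(a)$ for $a>0$. So each request raises $F$ by at least $ak$. Suppose that finitely many requests $(s_j,\psi_j,k_j)$ have received weights $a_j$ with sum $\Lambda>0$. Put $\tau=\sum_j(a_j/\Lambda)[\psi_j]$. By (L4),
\[
\Lambda\big(S(\nu/\Lambda)-\log\Lambda+\log e\big)=F(\nu)\ge\sum_ja_jk_j\ge\Lambda S(\tau).
\]
On the other hand, $S(\nu/\Lambda)-S(\tau)\le E(T_y)$. Hence $\Lambda\le e\,2^{E(T_y)}$.

The limits $\nu_y$ therefore form an enumerable family of bounded trace, and $\nu_y\le c_1\mu_y$. By (L1), every request satisfies $\Hu(U_s\psi\mid y)\le k+1+\log c_1$. Letting $k$ decrease to $\Hu(\psi\mid y)$ proves the lemma for normalized rational vectors. Both sides are continuous on the unit sphere of $\cH_{l(s)}$, so it holds for all states there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}, part 1]
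Given the tree, apply Lemma \ref{lem:flow} with $T_N$ equal to its $N$-th level. This gives one inequality. The other follows from $U_A^2=I$.

Conversely, let $U_A$ conserve $\Hu$ on finite sections. For each $N\ge1$, compute a finite set $\mathcal{R}_N$ of rational positive definite matrices on $\cH_N$, of trace at most $2$, such that every density matrix $\tau$ on $\cH_N$ satisfies $\tau\le\rho$ for some $\rho\in\mathcal{R}_N$. A fine grid suffices, since $\rho$ may be any matrix close to $\tau+\Pi_N/(2N)$.

The code of $\rho\in\mathcal{R}_N$ is at least $N$, so the hypothesis applies on $\cH_N$ with the condition $\rho$. By \eqref{eq:basic} and (L1), there is an integer $c$, independent of $N$, such that
\begin{equation}\label{eq:test3}
\Hu(U_A\psi\mid\rho)<L_\rho(\psi)+c\qquad\text{for all }\rho\in\mathcal{R}_N\text{ and all states }\psi\in\cH_N.
\end{equation}
Call a sign string $s$ of length $N$ \emph{good} if \eqref{eq:test3} holds for $U_s$. This is a c.e.\ property. Indeed, it consists of finitely many strict inequalities between hermitian forms on $\cH_N$, and the left sides are decreasing limits of computable forms. Let $T$ consist of the strings all of whose nonempty prefixes are good. The sign sequence of $A$ is a branch of this c.e.\ tree.

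Take $p_j,\psi_j,s_j$ as in Definition \ref{def:cap}, with all $s_j$ on level $N$ of $T$. Put $\tau=\sum_jp_j[\psi_j]$, and choose $\rho\in\mathcal{R}_N$ with $\tau\le\rho$. By (L4), \eqref{eq:test3} and (L1),
\[
S\Big(\sum_jp_j[U_{s_j}\psi_j]\Big)\le\sum_jp_j\Hu(U_{s_j}\psi_j\mid\rho)\le\sum_jp_jL_\tau(\psi_j)+c=S(\tau)+c.
\]
So every level has capacity at most $c$.
\end{proof}

Staircases were the obstruction for $\Hl$, but they have bounded capacity. To prove this, let $\|\cdot\|_p$ be the Schatten norm. We use Macaev's theorem \cite{GK}: for $1<p<\infty$, the map which replaces the entries of a square matrix on and below the diagonal by zero is bounded for $\|\cdot\|_p$, independently of the size of the matrix.

\begin{lem}\label{lem:chain}
Let $T$ consist of the prefixes of the sign sequences of a family of sets which is linearly ordered by inclusion. Then $E(T)$ is at most an absolute constant.
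\end{lem}

\begin{proof}
Take $p_j,\psi_j,s_j$ as in Definition \ref{def:cap}, and let $s_j$ come from the set $A_j$. Let $X$ and $X'$ be the finite matrices with columns $\sqrt{p_j}\,\psi_j$ and $\sqrt{p_j}\,U_{A_j}\psi_j$. The two averaged states are $\tau=XX^*$ and $\tau'=X'X'^*$.

Consider the linear map which negates the entries $(x,j)$ with $x\in A_j$. It exchanges $X$ and $X'$, and it is an isometry for $\|\cdot\|_2$. The row and column indices can be put in one linear order, in which $x$ precedes $j$ exactly when $x\in A_j$. Embed the matrices in square matrices indexed by this order. Macaev's theorem then bounds the map for $\|\cdot\|_4$ by an absolute constant $B$. Complex interpolation between Schatten classes gives
\[
\|X\|_p\le B^\theta\|X'\|_p,\qquad \frac1p=\frac12-\frac\theta4,\quad0<\theta<1.
\]
Let $S_q$ be the R\'enyi entropy of order $q$. Then $\log\|X\|_p=-\frac\theta4S_{p/2}(\tau)$, and likewise for $X'$. So $S_{p/2}(\tau')-S_{p/2}(\tau)\le4\log B$. Letting $\theta\to0$ gives $S(\tau')-S(\tau)\le4\log B$.
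\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}, part 2]
For a c.e.\ set, take the family of finite stages of its enumeration. For a half-line, take the family of half-lines with rational endpoints. In both cases the tree $T$ of Lemma \ref{lem:chain} is c.e., and the sign sequence of $A$ is a branch. Lemma \ref{lem:flow}, with $T_y=T$ for all $y$, gives $c\ge0$ such that
\begin{equation}\label{eq:finite}
L_{\mu_y}(U_A\varphi)\le L_{\mu_y}(\varphi)+c\|\varphi\|^2
\end{equation}
for every finitely supported vector $\varphi$.

Let $\psi$ be any state. Let $f:[0,1]\to[0,1]$ be continuous and zero near $0$, and put $h(u)=-f(u)^2\log u$. The vectors $\varphi_t=f(\mu_{y,t})\psi$ have finite support and converge to $f(\mu_y)\psi$. By (L1),
\[
L_{\mu_y}(\varphi_t)\le L_{\mu_{y,t}}(\varphi_t)=\braket{\psi|h(\mu_{y,t})\psi}
\xrightarrow{t\to\infty}\braket{\psi|h(\mu_y)\psi}\le\Hu(\psi\mid y).
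\]
So \eqref{eq:finite} and (L3) give $L_{\mu_y}(U_Af(\mu_y)\psi)\le\Hu(\psi\mid y)+c$. Now let $f$ increase to $1$ on $(0,1]$. Since $\mu_y$ is injective, $f(\mu_y)\psi\to\psi$. Using (L3) again, we get $\Hu(U_A\psi\mid y)\le\Hu(\psi\mid y)+c$. The reverse inequality follows from $U_A^2=I$.
\end{proof}

\subsection{A generic half-plane does not conserve $\Hu$}

If a set of sign strings shows all $2^d$ patterns on some $d$ positions, then its capacity is at least $\log d$. Indeed, a random pattern turns the uniform superposition of these positions into a maximally mixed state. So bounded capacity implies bounded Vapnik--Chervonenkis dimension. Half-planes have dimension at most $3$, and they show that this simpler condition is not sufficient.

\begin{lem}\label{lem:subspace}
For all $c,\delta>0$ there is $C$ with the following property. For every subspace $Y\ne0$ spanned by finitely many rational vectors, there is a subspace $W$ with $\dim W\le C\dim Y$ such that $U_A\varphi$ is within $\delta$ of $W$ whenever $\varphi\in Y$, $\|\varphi\|\le1$, and $U_A$ conserves $\Hu$ on finite sections with constant $c$.
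\end{lem}

\begin{proof}
Let $d=\dim Y$, and let $N$ be the code of the projection $P_Y$. Then $Y\subset\cH_N$, and $P_Y\le c_0d\,\mu^{(N)}$ by \eqref{eq:basic}. We work on $\cH_N$ with $\kappa=-\log\mu^{(N)}$. By \eqref{eq:gacs}, $\|\kappa U_A-U_A\kappa\|\le c'$, where $c'=c+O(1)$.

For $r>0$, let $E_-$ and $E_+$ be the spectral projections of $\kappa$ for $(-\infty,\log d+r]$ and $[\log d+2r,\infty)$. Then $\|(I-E_-)P_Y\|^2\le c_02^{-r}$. Also
\[
E_+U_AE_-=\int_0^\infty e^{-u\kappa}E_+(\kappa U_A-U_A\kappa)E_-e^{u\kappa}\,du,
\]
so $\|E_+U_AE_-\|\le c'/r$. Hence $\|E_+U_A\varphi\|\le c'/r+\sqrt{c_02^{-r}}$. Choose $r$, depending only on $c$ and $\delta$, so that this is at most $\delta$. Let $W$ be the kernel of $E_+$ in $\cH_N$. Since $\Tr\mu^{(N)}\le1$, we have $\dim W\le4^rd$.
\end{proof}

We use the Besicovitch construction in the following form \cite[Chapter X, \S1]{Stein}. For every $\eta>0$ there are $J$ and rectangles $R_1,\ldots,R_J\subset\mathbb{R}^2$ with sides $1$ and $1/J$, whose union has area less than $\eta$, such that the translates $\tilde R_j=R_j+2\theta_j$ are pairwise disjoint. Here $\theta_j$ is a unit vector parallel to the long side of $R_j$.

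\begin{proof}[Proof of Theorem \ref{thm:upper}, part 3]
Fix an integer $c\ge1$. Let $G$ be the set of $(a,b)$ whose oracle conserves $\Hu$ on finite sections with constant $c$. It suffices to show that $G$ is nowhere dense. Suppose that it is dense in a nonempty open set $O$. Put $\delta=1/120$, take $C$ from Lemma \ref{lem:subspace}, and choose $\eta>0$ with $1600C\eta<\delta^2$. Take rectangles as above, rotated so that no $\theta_j$ is horizontal.

\emph{Step 1: vectors in $L^2(\mathbb{R}^2)$.}
We use the unitary Fourier transform with kernel $e^{-2\pi ix\cdot\xi}$. Let $\psi_j$ and $\chi_j$ be the unit vectors with Fourier transforms $\sqrt J\,1_{R_j}$ and $\sqrt J\,1_{\tilde R_j}$. Put $\varphi_j(x)=\sgn(x\cdot\theta_j)\psi_j(x)$. On the Fourier side, this multiplication is the Hilbert transform in the direction $\theta_j$, up to a phase. Therefore
\begin{equation}\label{eq:reach}
|\braket{\chi_j|\varphi_j}|=\frac1\pi\int_2^3\!\!\int_0^1\frac{du\,dv}{v-u}\ge\frac1{3\pi}>\frac1{10}.
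\end{equation}
Let $Q$ be a square centred at $0$, so large that the part of each $\psi_j$ outside $Q$ has norm at most $\delta$. Write $|Q|$ for its area. For $t\in Q$, let $\psi_{j,t},\chi_{j,t},\varphi_{j,t}$ be the translates by $t$.

The vectors $\psi_{j,t}$ lie near a small subspace. Let $B$ first restrict the Fourier transform to $\bigcup_jR_j$, and then multiply by $1_{2Q}$. Then $\|B\|_2^2\le4\eta|Q|$ and $\|B\psi_{j,t}-\psi_{j,t}\|\le\delta$. Let $Y_0$ be spanned by the left singular vectors of $B$ with singular value above $\delta$. Every $\psi_{j,t}$ is within $2\delta$ of $Y_0$, and
\begin{equation}\label{eq:small}
\dim Y_0\le4\eta|Q|/\delta^2.
\end{equation}

The vectors $\varphi_{j,t}$ do not lie near a small subspace. For any unit vector $f$, Plancherel's theorem and the disjointness of the $\tilde R_j$ give
\[
\frac1J\sum_j\int_Q|\braket{\chi_{j,t}|f}|^2\,dt\le\sum_j\int_{\tilde R_j}|\hat f|^2\le1.
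\]
So for a subspace $W_0$, the average of $\|P_{W_0}\chi_{j,t}\|^2$ over $j$ and $t\in Q$ is at most $\dim W_0/|Q|$. If every $\varphi_{j,t}$ is within $1/20$ of $W_0$, then \eqref{eq:reach} gives $\|P_{W_0}\chi_{j,t}\|\ge1/20$. In that case
\begin{equation}\label{eq:large}
\dim W_0\ge|Q|/400.
\end{equation}

\emph{Step 2: transfer to $\cH$.}
Translation is continuous in $L^2$. So there is a finite set $Q_0\subset Q$ such that every $\varphi_{j,t}$ is within $\delta$ of one with $t\in Q_0$. The lines $(x-t)\cdot\theta_j=0$, for $t\in Q_0$, are finite in number and not vertical. They cut the plane into open cells.

Take $(a_0,b_0)\in O$ and a small $\gamma>0$. The map $(x_1,x_2)\mapsto(x_1,a_0x_1+b_0+\gamma x_2)$ sends the line with parameters $(a,b)$ to the line with parameters $(a_0+\gamma a,b_0+\gamma b)$. So it sends all our lines to lines $\ell_{j,t}$ with parameters in $O$. The image of each cell contains infinitely many rational points. Hence there is an isometry $V:L^2(\mathbb{R}^2)\to\ell^2(\mathbb{Q}^2)=\cH$ which maps the functions supported on a cell to vectors supported in its image. The oracle of $\ell_{j,t}$ sends $V\psi_{j,t}$ to $\pm V\varphi_{j,t}$.

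The support of $V\psi_{j,t}$ avoids $\ell_{j,t}$. By dominated convergence, the oracle of any sufficiently close line sends $V\psi_{j,t}$ to within $\delta$ of $\pm V\varphi_{j,t}$. For each $j$ and $t\in Q_0$, choose such a line with parameters in $G$.

Perturb $VY_0$ to a subspace $Y$ of the same dimension, spanned by rational vectors, so that each $V\psi_{j,t}$ is within $3\delta$ of its projection onto $Y$. Let $W$ be given by Lemma \ref{lem:subspace}. Adding the errors, we see that $V\varphi_{j,t}$ is within $5\delta$ of $W$ for $t\in Q_0$. It is therefore within $6\delta=1/20$ of $W$ for all $t\in Q$. So \eqref{eq:large} applies to $W_0=V^*W$. With \eqref{eq:small}, this gives
\[
|Q|/400\le\dim W\le4C\eta|Q|/\delta^2,
\]
contrary to the choice of $\eta$.
\end{proof}

\section{Discussion and perspective}

We have seen that the conservation law has a converse for the conditional lower entropy, although it has none for classical complexity or for the upper entropy. Both quantum results turn on one pattern. Every c.e.\ tree with a noncomputable branch contains long staircases. Triangular truncation is unbounded in operator norm, and $\Hl$ detects staircases. It is bounded in the Schatten norms near $p=2$, and $\Hu$ does not.

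Two of our results are short of a full classification. For general unitary operators, Theorem \ref{thm:main} gives only a necessary condition. It would be good to have a constructive description of the group which conserves $\Hl$. Our characterization for $\Hu$ covers oracles on finite sections, and we do not know whether conservation on finite sections implies conservation for all states and conditions.

Finally, the symmetries of a complexity measure give a way to compare it with others, which was the aim of \cite{Takisaka}. Measures which agree up to an additive constant, for all states and conditions, have the same symmetries. We leave open the determination of the symmetries of the qubit complexity of \cite{BDL}.

\end{document}
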